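# Regret Lower Bounds for Approximate Equilibria of a Resource Allocation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the methods proposed for Lee's smallest-request-first game can approximate a Nash equilibrium. The $n$ players use a common strategy, and their demands are i.i.d. with a non-increasing density and finite variance. Capacity is scarce and of order $n$. Accuracy is measured by regret, the expected gain from a best response.

If demands are bounded or requests are costly, the least regret of an alternating identity-and-flat (AIF) strategy with any number of switch points is asymptotic to an explicit constant times $n^{-1/2}$. One switch point attains it, and for bounded demands chattering does not lower the constant. We also find the exact constant when $m-1$ further jumps are allowed. It is of order $1/m$. For exponential demands and zero cost, the least AIF regret has order $\sqrt{\ln\ln n/n}$, and each further jump iterates the logarithm once more.

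We prove two other lower bounds of order $n^{-1/2}$. One applies to every construction without look-ahead, on pairs of bounded demand laws with zero cost. The other applies, under a skewness condition, to strategies that satisfy the indifference equation of the Gaussian model exactly.

## I. Introduction

A controller with limited capacity can favor modest users by serving small requests first. Brams and Taylor [2] studied such a rule for dividing a dollar under complete information. Lee [1] introduced a Bayesian version in which each player has a private demand and each request is granted in full or rejected. For large games, [1] builds a strategy from three ingredients:

- The strategy consists of identity segments, flat segments, and chattering arcs with slope between zero and one.
- It is built from low demands upward, without looking ahead.
- A chattering arc keeps a Gaussian approximation of the payoff constant.

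The result is offered as an $\epsilon$-Nash equilibrium with $\epsilon\to0$. One version of [1] also observes that ties invite undercutting, and qualifies its equilibrium claim on flat segments. To our knowledge, no lower bound on $\epsilon$ has been given.

Upper bounds on $\epsilon$ are a standard part of mean-field theory [3], [4]. They rely on continuity assumptions that fail for a priority rule. Closer to our setting is price competition with capacity constraints, where undercutting leads to mixed equilibria [5]. Allen and Hellwig [6] showed that high prices persist with small probability in large markets. Dixon [7] showed that such markets have pure $\epsilon$-equilibria near the competitive price. Our constructions use both ideas. Finite-support approximations of mixed price equilibria appear in [8].

In this paper we show that, when capacity is scarce, each of the three ingredients limits the accuracy on its own. All results concern symmetric profiles under Assumption 1 below.

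1. With bounded demands or a nonzero cost, we find the least regret of AIF strategies, including its constant. A single cap is asymptotically optimal. With bounded demands it remains optimal when chattering is allowed. What does help is a jump to a request strictly below the demand, and we find the exact value of each such jump (Theorem 7).
2. With exponential demands and zero cost, we find the least regret with $m$ flat levels. It follows an iterated-logarithm law (Theorem 9).
3. With zero cost, a rule without look-ahead has regret $\Omega(n^{-1/2})$ on one of any two bounded demand laws that agree beyond the mean-field cap and have different endpoints (Theorem 10).
4. Under a skewness condition, solving the Gaussian indifference equation exactly forces regret $\Omega(n^{-1/2})$ (Theorem 11).

These limits come from the methods and not from the game, since other strategies reach $o(n^{-1/2})$ when demands are bounded or requests are costly. We also show that the first switching rule of the algorithm in [1] keeps the regret bounded away from zero under scarcity (Proposition 5).

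Section II defines the game and the strategy classes. Section III gives a first-order analysis, and Section IV presents the lower bounds. Section V evaluates the constants in examples, and Section VI concludes. The proofs are in the appendices.

## II. Resource Allocation Games and Regret

There are $n$ players and $c_n$ units of resources. Demands $V_1,\dots,V_n$ are independent copies of $V$, which has density $f$ and distribution function $F$. Requests are sorted in increasing order, with ties broken at random. A request is granted if it and all earlier requests sum to at most $c_n$. A player with demand $v$ who requests $x$ pays $\psi(x)$, and receives $\min\{x,v\}$ if the request is granted.

**Assumption 1.** The density $f$ is non-increasing, positive on $(0,b)$ and zero beyond $b\le\infty$, and $\mathsf E V^2<\infty$. The cost $\psi$ is non-decreasing, convex and continuously differentiable, with $\psi(0)=0$. Capacity is scarce in the following sense: $c_n/n\to c\in(0,\mathsf EV)$, and the root $\xi$ of $\mathsf E\min\{V,\xi\}=c$ satisfies $\psi'(\xi)<1$.

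This assumption holds throughout. The number $\xi$ is the mean-field cap, written $\hat\xi$ in [1]. Put
$$h(x)=x-\psi(x),\qquad \sigma^2=\operatorname{Var}\min\{V,\xi\}.$$
Since $\mathsf E[V;V\le\xi]<c$, we can fix $\xi'\in(\xi,b)$ with $\psi'(\xi')<1$ and $\mathsf E[V;V\le\xi']<c$. The function $h$ is strictly increasing on $[0,\xi']$.

### A. Conditional Expected Payoffs

A *strategy* is a non-decreasing function $s$ on $[0,b)$ with $0\le s(v)\le\min\{v,c_n\}$. Suppose all opponents use $s$, and let $r(x)$ be the probability that request $x$ is granted. Since $r$ is non-increasing, requesting more than the demand never helps. Define
$$p(x)=xr(x)-\psi(x),\qquad U(v)=\sup_{0\le x\le v}p(x).$$
The *regret* of $s$ is
$$R_n(s)=\mathsf E\big[U(V)-p(s(V))\big].$$
This is an average over demands, so our lower bounds also hold for the largest gain over all demands.

Following [1], we order the players by demand. Let $\mu(v)$ and $D(v)$ be the mean and variance of $s(V)\mathbb I(V\le v)$, and let
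$$L(v)=\sum_{j=2}^n s(V_j)\mathbb I(V_j\le v),\qquad g(v)=\Pr\big(s(v)+L(v)\le c_n\big),$$
$$\pi(v)=s(v)g(v)-\psi(s(v)),\qquad d(v)=U(v)-\pi(v).$$
We write $s^{\leftarrow}(x)=\inf\{v:s(v)\ge x\}$, with $\inf\emptyset=b$. The dependence of these quantities on $n$ is suppressed.

**Lemma 2.** For every strategy $s$:

1. If $x<s(u)$, then $r(x)\ge g(u)$. If $s(u)\le v$, then $U(v)\ge\pi(u)$. Moreover $d\ge0$ and $R_n(s)=\mathsf E\,d(V)$.
2. $U(x)\ge x\Pr\big(x+L(s^\leftarrow(x))\le c_n\big)-\psi(x)$.
3. If $s<x$ on $[0,u)$, then $r(x)\le\Pr(L(u)\le c_n)$.

### B. Strategy Classes

An AIF strategy alternates between intervals on which $s(v)=v$ and intervals on which $s$ stays at the value it has reached. The single cap $\min\{v,t\}$ is called AIF-1.

**Definition 3.** A strategy is in $\mathcal S(m,K)$ if every interval on which $s(v)<v$ throughout can be cut into at most $m$ intervals, on each of which $s$ is $K$-Lipschitz.

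Jumps back to the diagonal $s(v)=v$ are not counted. Hence $\mathcal S(1,0)$ contains all AIF strategies, whatever their number of switch points. The class $\mathcal S(1,1)$ also contains the chattering strategies of [1] and their approximations by segments of slope zero and one.

## III. First-order Analysis

Vanishing regret determines the limiting strategy. Statements about sequences, here and below, also hold along subsequences.

**Lemma 4.** If $R_n(s_n)\to0$, then for every $v\in(0,b)$,
$$s_n(v)\to\min\{v,\xi\},\qquad U(v)\to h(\min\{v,\xi\}).$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Gaussian payoff of [1] is
$$\hat p(v)=s(v)\Phi(w(v))-\psi(s(v)),\qquad w(v)=\frac{c_n-s(v)-(n-1)\mu(v)}{\sqrt{(n-1)D(v)}}.\tag{1}$$
Algorithm 2 of [1], in the version we follow, keeps $s(v)=v$ until $\hat p$ first stops increasing.

**Proposition 5.** There is $\gamma>0$ such that, for all large $n$, every strategy that keeps $s(v)=v$ until $\hat p$ first stops increasing has $R_n(s)\ge\gamma$.

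Some auxiliary results in [1] assume that the mean request stays below $c$. Under scarcity this switching rule violates that assumption, and no later step can undo the damage. We now ask what a repaired construction could achieve.

## IV. Second-order Lower Bounds

We measure the load up to demand $v$ by
$$z(v)=\frac{(n-1)\mu(v)-c_n}{\sigma\sqrt n},\qquad\text{so that}\qquad s(v)f(v)\,dv=\frac{\sigma\sqrt n}{n-1}\,dz.\tag{2}$$
With $A=4\mathsf EV^2/\sigma^2$, Chebyshev's inequality gives
$$\begin{aligned}g(v)&\le A/z(v)^2&&\text{if } z(v)\ge1,\\ 1-g(v)&\le A/z(v)^2&&\text{if } z(v)\le-1\text{ and } s(v)\le\sigma\sqrt n/2.\end{aligned}\tag{3}$$

Define
$$\theta(x)=\frac{h(x)-h(\xi)}{x},\qquad z^*=\Phi^{-1}\Big(\sup_{\xi<x<b}\theta(x)\Big),\qquad \Lambda(\zeta)=\int_{-\infty}^\zeta\Phi(z)\,dz.$$
Here $\theta(x)$ is the rejection probability at which request $x$ is exactly as good as a sure grant of $\xi$. We have $z^*>-\infty$ because $\theta(\xi')>0$. By convexity of $\psi$, $z^*=\infty$ exactly when $b=\infty$ and $\psi\equiv0$.

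**Lemma 6.** Suppose $s_n(v)\to\min\{v,\xi\}$ on $(0,b)$.

1. For fixed $v<b$, $z(v)/\sqrt n$ has a negative limit. If $v_n\to b$, then $D(v_n)\to\sigma^2$.
2. $\Pr(x+L(v)\le c_n)=\Phi(-z(v))+o(1)$, uniformly in $v\in[0,b]$ and in bounded $x$.
3. If the $s_n$ are uniformly bounded and $z(b)\to\zeta\in\mathbb R$, then $\sqrt n\,\mathsf E[s_n(V)(1-g(V))]\to\sigma\Lambda(\zeta)$.
4. If $R_n(s_n)\to0$ and $\xi<x<b$, then $\liminf\Phi\big(z(s_n^\leftarrow(x))\big)\ge\theta(x)$.

### A. AIF and Chattering Strategies

Statement 4 says that the system must be loaded enough to deter large requests. By Statement 3, this causes rejections of total size at least of order $\sqrt n$. If they fall on players who make nearly equal requests, those players can escape them by undercutting. The following quantity measures the resulting loss when there are $m$ groups of requests:
$$\kappa_m(\zeta)=\inf_{-\infty=\zeta_0<\zeta_1\le\dots\le\zeta_m=\zeta}\ \sum_{j=1}^m\int_{\zeta_{j-1}}^{\zeta_j}\big(\Phi(z)-\Phi(\zeta_{j-1})\big)\,dz.\tag{4}$$
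We set $\kappa_m(\infty)=\infty$. Note that $\kappa_1(\zeta)=\Lambda(\zeta)=\phi(\zeta)+\zeta\Phi(\zeta)$.

**Theorem 7.** Fix $m\ge1$ and $K\ge0$, with $K=0$ if $b=\infty$. Then
$$\lim_{n\to\infty}\sqrt n\inf_{s\in\mathcal S(m,K)}R_n(s)=\sigma\,\kappa_m(z^*).$$
If $z^*<\infty$, the limit is attained by strategies consisting of a cap followed by at most $m-1$ constant steps.

**Corollary 8.** Suppose $b<\infty$ or $\psi\not\equiv0$.

1. The least regret of an AIF strategy is $(\sigma\Lambda(z^*)+o(1))/\sqrt n$, and AIF-1 strategies attain it. If $b<\infty$, allowing chattering leaves this value unchanged.
2. $\kappa_m(z^*)=\Theta(1/m)$. In particular, there are strategies with regret $o(n^{-1/2})$.

Theorem 7 gives an infinite constant for exponential demands with zero cost, the model used in the first Gaussian examples of [1]. The next result gives the exact rate there. Let $T(y)=\sqrt{2\ln y}$, and let $T^m$ be its $m$-fold iterate.

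**Theorem 9.** Let $f(v)=\lambda e^{-\lambda v}$, $\psi\equiv0$ and $c<1/\lambda$. For every fixed $m\ge1$,
$$\inf_{s\in\mathcal S(m,0)}R_n(s)=(1+o(1))\frac{\sigma\,T^m(\ln n)}{\sqrt n}.$$
In particular, the least AIF regret is asymptotic to $\sigma\sqrt{2\ln\ln n/n}$, and AIF-1 strategies attain it.

For $m=2$ the rate is $\sigma\sqrt{\ln\ln\ln n/n}$. Each further step adds one logarithm, and no fixed number of steps reaches $O(n^{-1/2})$.

### B. Constructions Without Look-ahead

A rule that maps $(n,c_n,\psi,F)$ to a strategy has *no look-ahead* if, for every $v$, its output on $[0,v]$ depends on $F$ only through its values on $[0,v]$. We place no restriction on the shape of the output.

**Theorem 10.** Let $\psi\equiv0$. Let $F_1,F_2$ satisfy Assumption 1 with the same capacities and with endpoints $b_1<b_2<\infty$. Suppose they agree on $[0,a]$ for some $a>\xi$. There is $\gamma>0$ such that, for all large $n$, any strategies $s_1,s_2$ that agree on $[0,a]$ satisfy
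$$\max\big\{R_n^{F_1}(s_1),\,R_n^{F_2}(s_2)\big\}\ge\gamma/\sqrt n.$$
This order is attained on both laws by a rule without look-ahead.

Smaller requests are served first, but a player may deviate to a request larger than those of opponents with higher demands. The proof shows that the correct requests just above $\xi$ depend, at order $n^{-1/2}$, on the far endpoint $b$.

### C. Exact Solutions of the Gaussian Model

Call $s$ *Gaussian-indifferent at $a$* if $\hat p$ in (1) is constant on $\{v\ge a:s(v)\le a\}$. Each player in this set can use the request of any other. The condition is therefore necessary for a strictly increasing equilibrium of the Gaussian model. It also holds whenever the record-high sustaining equation of [1], $\hat p(v)=P^*$, holds on $[a,b)$.

Let $\chi$ be the third central moment of $\min\{V,\xi\}$.

**Theorem 11.** Let $a\in(\xi,b)$. Suppose that either $\chi<0$ and $\theta(a)>0$, or $\chi>0$ and $\theta(a)>\Phi(-1)$. There is $\gamma>0$ such that, for all large $n$, every strategy that is Gaussian-indifferent at $a$ has $R_n(s)\ge\gamma/\sqrt n$.

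Under these conditions, and when $z^*<\infty$, solving the Gaussian equation exactly cannot improve on the order achieved by a single cap.

## V. Numerical Examples

The numbers below are evaluations of the formulas above.

Let $V$ be uniform on $[0,1]$, with $c=3/8$ and $\psi\equiv0$. Then $\xi=1/2$, $\sigma^2=5/192$ and $z^*=0$. The best AIF or chattering strategy has regret asymptotic to
$$\sqrt{\frac{5}{384\pi n}}\approx\frac{0.064}{\sqrt n}.$$
One further jump gives $\kappa_2(0)=\phi(0)-\max_{y\ge0}y\Phi(-y)\approx0.229$, and regret about $0.037/\sqrt n$.

In this example $\chi=-1/256$, so Theorem 11 applies to every $a\in(1/2,1)$. Theorem 10 applies to this law together with the density equal to $1$ on $[0,1-\delta]$ and to $1/2$ on $(1-\delta,1+\delta)$, for any $\delta\in(0,1/2)$. Thus knowing all but an arbitrarily small fixed part of the demand law is not enough.

Next let $V$ be exponential with mean one and let $c=1/2$. Then $\xi=\ln2$ and $\sigma^2=3/4-\ln2$. With zero cost, the least AIF regret is asymptotically about $0.337\sqrt{\ln\ln n/n}$. With $\psi(x)=x^2/10$, it is about $0.093/\sqrt n$.

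## VI. Conclusions

We have found the best accuracy of AIF strategies in large games with scarce capacity, for bounded demands, for costly requests, and for exponential demands with zero cost. In each case a single well-placed cap is asymptotically optimal. We have also given separate lower bounds for constructions without look-ahead and for exact Gaussian indifference.

Several cases are not covered. Theorem 7 allows chattering only for bounded demands, and Theorem 11 needs its skewness condition. Asymmetric profiles and the critical capacity $c=\mathsf EV$ remain to be studied.

## Appendix A: Proofs of Lemma 2, Lemma 4, Proposition 5 and Lemma 6

**Proof of Lemma 2.** If $x<s(u)$, only opponents with demand below $u$ can precede request $x$. Hence $r(x)\ge g(u)$. Letting $x\uparrow s(u)$ gives $U(v)\ge\pi(u)$ whenever $s(u)\le v$; the case $s(u)=0$ is trivial. Taking $u=v$ gives $d\ge0$.

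The sum of all payoffs does not depend on how ties are broken. If they are broken by demand, a player with demand $v$ receives $\pi(v)$ in expectation. By symmetry, $\mathsf Ep(s(V))=\mathsf E\pi(V)$. This proves Statement 1.

For Statement 2, an opponent who precedes a request $y<x$ has demand at most $s^\leftarrow(x)$. Let $y\uparrow x$. For Statement 3, every opponent with demand below $u$ precedes $x$. ∎

**Proof of Lemma 4.** By Helly's theorem it suffices to consider a subsequence on which $s_n\to s$ pointwise. By dominated convergence, $\mu(v)\to\mu_\infty(v)=\mathsf E[s(V);V\le v]$. By Chebyshev's inequality, $L(v)/n\to\mu_\infty(v)$ in probability. By Fatou's lemma, $\liminf d(v)=0$ for almost every $v$.

Requests of at most $c_n/n$ are always granted, and $c<\xi$. So $\liminf U(v)\ge h(\min\{v,c/2\})>0$. If $\mu_\infty(b)>c$, then $g(v)\to0$ for all $v$ near $b$, and so $\liminf d(v)>0$ there. Hence $\mu_\infty(b)\le c$.

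Put $t=\sup s$ if $\mu_\infty(b)=c$, and $t=\infty$ otherwise. We claim that $r(x)\to1$ for every $x<t$.

- In the first case choose $v<b$ with $s(v)>x$. Then $\mu_\infty(v)<c$, so $r(x)\ge g(v)\to1$.
- In the second case $r(x)\ge\Pr(x+L(b)\le c_n)\to1$.

It follows that
$$\liminf U(v)\ge h(\min\{v,t,\xi'\}).\tag{5}$$
Since $\pi(v)\le h(s_n(v))$, we obtain $s(v)\ge\min\{v,t,\xi'\}$ almost everywhere. Taking expectations and using $\mu_\infty(b)\le c$ gives $t\le\xi$. Thus we are in the first case, $s(v)=\min\{v,t\}$ almost everywhere, and $\mu_\infty(b)=c$ forces $t=\xi$. Monotonicity extends the equality to all of $(0,b)$.

Finally, for $v<v'<b$,
$$R_n\ge\int_v^{v'}\big(U(v)-h(s_n(u))\big)f(u)\,du.$$
So $\limsup U(v)\le h(\min\{v',\xi\})$. Let $v'\downarrow v$ and combine with (5). ∎

**Proof of Proposition 5.** Take $s(v)=v$ on $[0,\xi']$, and let $N(v)$ be the numerator of $w(v)$. By the choice of $\xi'$, there is $\alpha>0$ with $N\ge\alpha n$ on this interval for large $n$. Since $D\le\xi'^2$, we have $w\ge\alpha\sqrt n/\xi'$.

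As $f$ is non-increasing, $vf(v)\le1$. Hence, almost everywhere,
$$|N'|\le n,\qquad |D'|=vf(v)|v-2\mu(v)|\le\xi',\qquad \frac1D\le\frac{w^2}{\alpha^2n}.$$
Therefore $w'=w\,(N'/N-D'/2D)=O(w+w^3)$, and $\phi(w)w'\to0$ uniformly. Consequently
$$\hat p'(v)=\Phi(w)-\psi'(v)+v\phi(w)w'\ge1-\psi'(\xi')-o(1)>0$$
almost everywhere on $(0,\xi']$. The switching rule thus gives $s_n(\xi')=\xi'>\xi$ for all large $n$. By Lemma 4, no subsequence of the regrets tends to zero. ∎

**Proof of Lemma 6.** For fixed $v<b$, $\mu(v)\to\mathsf E[\min\{V,\xi\};V\le v]<c$. If $v_n\to b$, then $s_n(V)\mathbb I(V\le v_n)$ converges almost surely to $\min\{V,\xi\}$ and is dominated by $V$. This proves Statement 1. It also verifies Lindeberg's condition for $L(v_n)$.

For Statement 2, take any bounded $x_n$ and any $v_n$, and pass to a subsequence on which $v_n$ converges in $[0,b]$. If the limit is below $b$, both sides tend to one. If it is $b$, apply the central limit theorem.

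For Statement 3, let $S=\sum_{j=1}^ns_n(V_j)$. The total rejected amount has mean $n\mathsf E[s_n(V)(1-g(V))]$. It differs from $(S-c_n)_+$ by at most one request. The variables $(S-c_n)/(\sigma\sqrt n)$ are bounded in $L^2$ and converge in law to $Z+\zeta$, with $Z$ standard normal. The claim follows from $\mathsf E(Z+\zeta)_+=\Lambda(\zeta)$.

For Statement 4, Lemma 2 and Statement 2 give
$$U(x)\ge h(x)-x\,\Phi\big(z(s_n^\leftarrow(x))\big)-o(1),$$
while $U(x)\to h(\xi)$ by Lemma 4. ∎

## Appendix B: Proofs of Theorem 7, Corollary 8 and Theorem 9

We first record two properties of $\kappa_m$. Truncating or extending a partition shows that it is non-decreasing and 1-Lipschitz. Also $\kappa_m(\zeta)\to\infty$ as $\zeta\to\infty$. Indeed, a bound on the sum in (4) bounds $\zeta_1$ from above, then $\zeta_2$, and so on.

**Proof of Theorem 7.** *Lower bound.* Consider a subsequence of strategies $s=s_n\in\mathcal S(m,K)$ with $\sqrt nR_n(s_n)$ bounded. Lemmas 4 and 6 apply. Fix $\zeta<z^*$, and choose $x\in(\xi,b)$ with $\theta(x)>\Phi(\zeta)$. Fix $a\in(x,b)$ and $M>|\zeta|$.

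For large $n$, Lemma 6 gives $z(a)<-M$ and $z(s^\leftarrow(x))>\zeta$. So there is $u\in(a,s^\leftarrow(x))$ with $z(u)=\zeta$. On $[a,u]$ we have
$$\xi/2\le s(v)<x<v.$$
Hence $[a,u]$ splits into at most $m$ intervals, on each of which $s$ varies by at most $\delta$. Here $\delta=K(b-a)$ if $b<\infty$, and $\delta=0$ otherwise.

Let $v^-$ be the left endpoint of the interval containing $v$. For $v^-<y<v$, Lemma 2 and the monotonicity of $\psi$ give
$$d(v)\ge\pi(y)-\pi(v)\ge s(v)\big(g(y)-g(v)\big)-\delta.$$
Apply Statement 2 of Lemma 6 and let $y\downarrow v^-$. Uniformly in $v$,
$$\frac{d(v)}{s(v)}\ge\Phi(z(v))-\Phi(z(v^-))-\frac{2\delta}\xi-o(1).$$
On the first interval, $\Phi(z(v^-))=\Phi(z(a))=o(1)$.

Integrate over the demands with $-M\le z(v)\le\zeta$, using (2), and discard the others since $d\ge0$. The omitted range $z<-M$ contributes at most $\Lambda(-M)$ to the sum in (4). Therefore
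$$\liminf\sqrt nR_n\ge\sigma\Big(\kappa_m(\zeta)-\Lambda(-M)-\frac{2\delta(M+\zeta)}\xi\Big).$$
Let $a\uparrow b$, then $M\to\infty$, then $\zeta\uparrow z^*$.

*Upper bound.* Let $z^*<\infty$. Fix $\gamma>0$ and $\zeta_1<\dots<\zeta_m=z^*$. By continuity, strict partitions suffice in (4). For $2\le j\le m$, let $x_j$ be the smallest $x>\xi$ with $\theta(x)=\Phi(\zeta_{j-1})$. Then $\xi<x_2<\dots<x_m<b$.

Set $u_m=b$, and define $u_{m-1},\dots,u_1$ and $t_n$ by
$$(n-1)\,x_j\big(F(u_j)-F(u_{j-1})\big)=\sigma\sqrt n\,(\zeta_j-\zeta_{j-1}),\qquad 2\le j\le m,\tag{6}$$
$$(n-1)\,\mathsf E[\min\{V,t_n\};V\le u_1]=c_n+\sigma\sqrt n\,(\zeta_1+\gamma).\tag{7}$$
For large $n$ these equations have solutions, with $u_j\to b$ and $t_n\to\xi$. Define
$$s(v)=\begin{cases}\min\{v,t_n\},&v<u_1,\\ x_j,&u_{j-1}\le v<u_j,\quad 2\le j\le m.\end{cases}\tag{8}$$
For large $n$ this is a strategy in $\mathcal S(m,0)$, and $z(u_j)=\zeta_j+\gamma$.

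Put $x_1=t_n$ and $x_{m+1}=b$. Let $x<b$ satisfy $x_j<x\le x_{j+1}$. By the choice of $x_{j+1}$, or of $z^*$ when $j=m$, we have $\theta(x)\le\Phi(\zeta_j)$. By Lemmas 2 and 6, there is a constant $\gamma'>0$ such that, for large $n$,
$$r(x)\le\Pr(L(u_j)\le c_n)\le1-\Phi(\zeta_j)-\gamma'.$$
Hence
$$p(x)=h(x)-x(1-r(x))\le h(\xi)-\gamma't_n<h(t_n).$$
For $x\le t_n$ we have $p(x)\le h(x)$. Thus $U(v)\le h(\min\{v,t_n\})$ for all $v$, and
$$R_n(s)\le\mathsf E\big[s(V)(1-g(V))\big]-\sum_{j=2}^m\big(F(u_j)-F(u_{j-1})\big)\big(h(x_j)-h(t_n)\big).$$
Statement 3 of Lemma 6 and (6) now give
$$\limsup\sqrt nR_n(s)\le\sigma\Big(\Lambda(z^*+\gamma)-\sum_{j=2}^m(\zeta_j-\zeta_{j-1})\Phi(\zeta_{j-1})\Big).\tag{9}$$
As $\gamma\downarrow0$, the bracket tends to the sum in (4). Taking the infimum over partitions, with a diagonal choice of the parameters, completes the proof. ∎

**Proof of Corollary 8.** Statement 1 is the case $m=1$, in which (8) is an AIF-1 strategy.

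For Statement 2, a partition cuts $[z^*-1,z^*]$ into at most $m$ pieces. A piece of length $\ell$ contributes at least $\phi_0\ell^2/2$ to (4), where $\phi_0$ is the minimum of $\phi$ on that interval. So $\kappa_m(z^*)\ge\phi_0/(2m)$.

Conversely, choose $\Phi(\zeta_j)=\Phi(z^*)(j/m)^2$. The integrand in (4) is then at most $2\sqrt{\Phi(z)}/m$, which is integrable on $(-\infty,z^*]$. Letting $m$ grow slowly with $n$ gives regret $o(n^{-1/2})$. ∎

**Proof of Theorem 9.** Put $B_{m+1}=\ln n$ and $B_j=T(B_{j+1})$. Then $B_1=T^m(\ln n)$ and $e^{-B_j^2/2}=1/B_{j+1}$.

Suppose $s_n(v)\to\min\{v,\xi\}$, $v_n\to\infty$ and $0\le x\le\ln n$. The summands of $L(v_n)$ have bounded third moments, and their variance tends to $\sigma^2$. The Berry–Esseen theorem [9, Sec. XVI.5] therefore approximates the law of $L(v_n)$ by a normal law with uniform error $O(n^{-1/2})$. For fixed $\alpha>0$ and $j\le m$, this gives
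$$\Pr(x+L(v_n)\le c_n)\ \begin{cases}\le B_{j+1}^{-\alpha^2+o(1)}&\text{if } z(v_n)\ge\alpha B_j,\\[2pt] \ge B_{j+1}^{-\alpha^2-o(1)}&\text{if } z(v_n)\le\alpha B_j.\end{cases}\tag{10}$$

*Upper bound.* Fix $\delta>0$. Use (6)–(8) with $\zeta_j=(1+\delta)B_j$, $\gamma=0$, and $x_j=B_j$ for $j\ge2$. Then $\Pr(V\ge u_1)=O(n^{-1/2})$ and $t_n\to\xi$. In particular $u_1\ge(\ln n)/(3\lambda)>B_m$ for large $n$, so $s$ is a strategy.

Put $x_1=t_n$. By Lemma 2 and (10), $r(x)\le B_{j+1}^{-1-\delta}$ for $x>x_j$. Hence $p(x)\le t_n$ for all $x\le t_n(\ln n)^{1+\delta}$, and
$$U(v)\le\min\{v,t_n\}+v\,\mathbb I\big(v>t_n(\ln n)^{1+\delta}\big).$$
The last term has mean $o(1/n)$. Since $\pi\ge0$, (2) and (3) give
$$\begin{aligned}R_n(s)&\le o(1/n)+t_n\Pr(V\ge u_1)+\mathsf E[s(V)(1-g(V));V<u_1]\\&\le\frac{\sigma\big((1+\delta)B_1+O(1)\big)}{\sqrt n}.\end{aligned}$$

*Lower bound.* Fix $\delta\in(0,1/2)$. Suppose that, along a subsequence, $s\in\mathcal S(m,0)$ has $R_n(s)\le(1-2\delta)\sigma B_1/\sqrt n$. Put $y=\ln n/\ln\ln n$. Each unit interval in $[y,y+3]$ has probability $n^{-o(1)}$, which is much larger than $R_n(s)$.

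We first show that $s(y+1)<2\xi$ for large $n$. Otherwise, Statement 4 of Lemma 6 with $x=2\xi$ bounds $z(y+1)$ from below, and (2) gives $z(y+2)\ge n^{1/3}$. By (3), $\pi\to0$ uniformly on $[y+2,y+3]$. But $U\ge\xi-o(1)$ there, which contradicts the bound on the regret.

Thus $\pi<2\xi$ on $[y,y+1]$, and the regret bound forces $U(y)\le3\xi$. Put $u=s^\leftarrow(y)\ge y$. Statement 2 of Lemma 2 gives
$$\Pr(y+L(u)\le c_n)\le3\xi/y=(\ln n)^{-1+o(1)}.$$
By (10), $z(u)>(1-\delta)B_m$.

On $[2\xi,u)$ we have $s(v)<v$. This follows from $s(v)<2\xi$ when $v\le y+1$, and from $s(v)<y$ otherwise. So $s$ takes at most $m$ values on this interval. The interval contains $a_0=2\xi$ and points $a_1<\dots<a_m$ with $z(a_j)=(1-\delta)B_j$. Hence $s$ is constant on some $[a_j,a_{j+1}]$. There, $d(v)\ge s(v)(g(a_j)-g(v))\ge0$. Regarding $g$ as a function of $z$, we get
$$\frac{\sqrt nR_n(s)}{\sigma}\ge\int_{z(a_j)}^{z(a_{j+1})}\big(g(a_j)-g\big)\,dz.$$

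- If $j=0$, then $g(a_0)\to1$, and by (3) the integral is at least $(1-\delta-o(1))B_1$.
- If $j\ge1$, then by (10) the integrand is at least $B_{j+1}^{-1+\delta}$ for $z\ge B_j$. The integral is then at least $B_2^\delta/4=e^{\delta B_1^2/2}/4$, which is much larger than $B_1$.

Both cases contradict the assumed bound. ∎

## Appendix C: Proofs of Theorem 10 and Theorem 11

**Proof of Theorem 10.** The two games have the same $\xi$ and $\sigma$, and necessarily $a<b_1$. Suppose both regrets are $o(n^{-1/2})$ along a subsequence. Let $t_n$ be the common request at demand $a$, so that $t_n\to\xi$. We show that in each game
$$\frac{c_n-n\,\mathsf E\min\{V,t_n\}}{\sigma\sqrt n}\to\Lambda(-z^*),\qquad z^*=\Phi^{-1}(1-\xi/b).\tag{11}$$
The left side is the same in both games because $t_n\le a$. The limits differ because $b_1\ne b_2$. This contradiction proves the lower bound.

*Step 1: $z(b)\to z^*$.* Statement 4 of Lemma 6, with $x\uparrow b$, gives $\liminf z(b)\ge z^*$. Suppose $z(b)\ge z^*+2\delta$ infinitely often, for some $\delta>0$. Demands with $z^*+\delta\le z(v)\le z^*+2\delta$ exceed $a$, so they have
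$$U(v)\ge\xi-o(1)\ge s(v)(\xi/b-o(1)).$$
Since $\xi/b=\Phi(-z^*)$, they satisfy
$$d(v)/s(v)\ge\Phi(-z^*)-\Phi(-z^*-\delta)-o(1).$$
By (2), the regret is then $\Omega(n^{-1/2})$ along these $n$, a contradiction.

Statement 3 of Lemma 6 and the identity $\Lambda(\zeta)-\zeta=\Lambda(-\zeta)$ now give
$$c_n-n\,\mathsf E\pi(V)=\sigma\sqrt n\,\big(\Lambda(-z^*)+o(1)\big).\tag{12}$$

*Step 2: $\mathsf E\pi(V)=\mathsf E\min\{V,t_n\}+o(n^{-1/2})$.* By (3), $g(a)=1-O(1/n)$. Lemma 2 then gives $U(v)\ge\min\{v,t_n\}-O(1/n)$. Since $\mathsf E\pi(V)=\mathsf EU(V)-R_n$, this proves one inequality.

For the other, fix $a'\in(\xi,a)$. On $[a',a]$ we have $\pi\le t_n$, so
$$U(a')\le t_n+\frac{R_n}{F(a)-F(a')}=t_n+o(n^{-1/2}).$$
If $s(v)\le a'$, then
$$\pi(v)\le\min\{v,U(a')\}\le\min\{v,t_n\}+o(n^{-1/2}).$$

It remains to consider demands with $s(v)>a'$. Lemma 6 bounds $z(s^\leftarrow(a'))$ from below, and $z(b)$ is bounded. By (2), these demands have probability $O(n^{-1/2})$. Since $r$ is non-increasing, $U(v)\le U(x)+b-x$ for all $v,x<b$. Lemma 4 therefore gives $\sup_vU(v)\le\xi+o(1)$. So these demands have $\pi(v)\le\min\{v,t_n\}+o(1)$ uniformly, and their total excess is $o(n^{-1/2})$.

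Step 2 and (12) prove (11).

For the last assertion, fix $M$ larger than $\sigma z^*$ in both games. Use the cap $t$ defined by $(n-1)\mathsf E\min\{V,t\}=c_n+M\sqrt n$, or no cap if there is no root. This rule has no look-ahead. By (9) with $m=1$, its regret is $O(n^{-1/2})$ in both games. ∎

The proof of Theorem 11 uses the classical one-term Edgeworth expansion [9, Sec. XVI.4]. We include its proof in the form needed for triangular arrays.

**Lemma 12.** Let $Y_n$ be uniformly bounded and converge in law to a non-lattice variable with variance $\sigma^2>0$ and third central moment $\chi$. Let $H_n$ be the distribution function of the standardized sum of $n-1$ independent copies of $Y_n$. Then, uniformly in $w$,
$$H_n(w)=\Phi(w)+\frac{\chi(1-w^2)\phi(w)}{6\sigma^3\sqrt n}+o(n^{-1/2}).$$

**Proof.** Put $\nu=n-1$. Let $k_n\to\chi/\sigma^3$ be the standardized third moment of $Y_n$, and let
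$$G_n(w)=\Phi(w)+\frac{k_n(1-w^2)\phi(w)}{6\sqrt\nu},\qquad \widehat G_n(t)=e^{-t^2/2}\Big(1+\frac{k_n(it)^3}{6\sqrt\nu}\Big).$$
Here hats denote Fourier–Stieltjes transforms. Esseen's smoothing inequality [9, Sec. XVI.3] gives, for every $M>0$,
$$\sup|H_n-G_n|\le\int_{|t|\le M\sqrt\nu}\frac{|\widehat H_n(t)-\widehat G_n(t)|}{|t|}\,dt+\frac{24\sup|G_n'|}{M\sqrt\nu}.$$

By uniform boundedness, there is $\delta>0$ independent of $n$ such that, for $|t|\le\delta\sqrt\nu$,
$$\ln\widehat H_n(t)=-\frac{t^2}2+\frac{k_n(it)^3}{6\sqrt\nu}+O(t^4/\nu)$$
and hence
$$|\widehat H_n-\widehat G_n|=O(1/\nu)\,(t^4+t^6)e^{-t^2/4}.$$

The characteristic functions of the standardized $Y_n$ converge locally uniformly to that of a non-lattice law. So for large $n$ their moduli are at most some $q<1$ on $[\delta,M]$. Both transforms are therefore exponentially small for $\delta\sqrt\nu\le|t|\le M\sqrt\nu$. The integral is thus $O(1/n)$, and $M$ is arbitrary. ∎

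**Proof of Theorem 11.** Suppose Gaussian-indifferent strategies have regret $o(n^{-1/2})$ along a subsequence. Let $P_n$ be the constant value of $\hat p$. The hypothesis lets us choose $\zeta$ with
$$\Phi(\zeta)<\theta(a),\qquad \beta=\frac{\chi(1-\zeta^2)\phi(\zeta)}{6\sigma^3}>0.$$
Take $\zeta$ sufficiently negative if $\chi<0$, and slightly above $-1$ if $\chi>0$.

By Lemma 6, for large $n$ there is $u_n\in(a,s^\leftarrow(a))$ with $z(u_n)=\zeta$. Then $u_n\to b$, $\xi/2\le s(u_n)<a$ and $w(u_n)\to-\zeta$.

The variables $s(V)\mathbb I(V\le u_n)$ are bounded by $a$ and converge to $\min\{V,\xi\}$, which is non-lattice. Lemma 12 gives
$$g(u_n)=\Phi(w(u_n))+\frac{\beta+o(1)}{\sqrt n}.$$
Since $\hat p(u_n)=P_n$, Lemma 2 shows that every demand $v\ge a$ has
$$U(v)\ge\pi(u_n)\ge P_n+\frac{\xi\beta/2-o(1)}{\sqrt n}.$$

Now fix $a'\in(a,b)$. On $[a,a']$, for large $n$, we have $s(v)\le a$, and $w(v)\ge\alpha\sqrt n$ for some $\alpha>0$. Therefore
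$$\pi(v)\le h(s(v))=\hat p(v)+s(v)\Phi(-w(v))=P_n+o(n^{-1/2}).$$
It follows that
$$\liminf\sqrt nR_n\ge\big(F(a')-F(a)\big)\,\xi\beta/2>0,$$
a contradiction. ∎
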